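# The Phase–Bandwidth Limit of Passive Programmable Photonics

Claude

*Autonomous unpublished manuscript*

**A lossless feed-forward interferometer with $N^2$ phase shifters needs a total phase of order $N^{3/2}$ to realize random $N\times N$ unitaries. Resonators, redundancy, loss and approximation all fall outside this bound. We determine the limit, up to constant factors, when $m$ single-mode phase shifters of transit time $\tau$ are embedded in an arbitrary passive, causal, time-invariant network. Let $N$ be large and let $m/N^2$ exceed a sufficiently large constant. To realize Haar-random unitaries over a bandwidth $B$, with a fixed mean overlap strictly between 0 and 1, the least possible mean total phase is of order $\min(1,B\tau)\,[\,N+N^{3/2}/\sqrt{\log(m/N^2)}\,]$. If the phase shifters have an amplitude loss of at least $\eta$ per radian, we prove a second lower bound, of order $\min(1,B\tau)\,\eta N^2/\log(2+m/N^2)$. Both lower bounds come from writing the response of a lossy network as an exact average over networks in which few phase shifters are switched on.**

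---

Phase shift is a costly resource in a programmable photonic circuit. It sets the heater power on thermo-optic platforms and the absorption on many others. Hamerly, Basani, Sludds, Vadlamani and Englund [1] showed by an entropy argument that a universal $N$-mode interferometer [2, 3] needs a total phase of order $N^{3/2}$ for Haar-random targets. They also showed that the 3-MZI mesh attains this order. Their argument concerns lossless feed-forward circuits that realize the target exactly with exactly $N^2$ phase shifters, and they left the case of more phase shifters open.

A designer is free to drop each of these assumptions. Recirculating meshes [4] and microring circuits [5] send light through the same phase shifter many times, so at a single frequency they obey no phase bound at all. A redundant circuit can use only the phase shifters best suited to each target. Perturbative meshes [6] and programmable waveguides [7] have also been proposed to economize on phase. The known limits for general passive structures address other questions. The Bode–Fano [8] and power–bandwidth [9] bounds constrain the response at one setting. The tuning budget of Ref. [10] bounds the distance between two settings and does not grow with $N$. What is needed is a bound on how many different matrices a passive circuit can be tuned to.

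In this paper we prove such a bound and show that its order is optimal. First, we bound the information carried by any passive time-invariant circuit in terms of its phase shifts and its bandwidth. At fixed accuracy, resonance can save at most a factor of order $\max(1,1/B\tau)$, and redundancy at most a factor of order $\sqrt{\log(2+m/N^2)}$. Second, we show that a chain of ring resonators achieves both savings at once, down to a floor of order $\min(1,B\tau)N$. This settles, up to constants, the question of Ref. [1] about redundant circuits for the $L_1$ norm. Finally, we treat phase shifters whose loss grows with their phase. Here bounded insertion loss forces a total phase that is quadratic in $N$, up to the bandwidth factor and a logarithm of the redundancy. Table 1 collects the results.

| Circuit | Phase shifters | Mean total phase | Attained? |
|---|---|---|---|
| Lossless, feed-forward, exact [1] | $m=N^2$ | $\Omega(N^{3/2})$ | Yes [1] |
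| Any passive time-invariant network | Any $m$ | $\Omega\big(\beta\,[N+N^{3/2}/\sqrt{\mathcal L}\,]\big)$ | Yes, for $m\ge CN^2$ |
| Any passive time-invariant network | Any $m$, loss $\ge\eta$ per radian | $\Omega(\beta\,\eta N^2/\mathcal L)$ | Not known |

*Table 1: Phase bounds for Haar-random targets at large $N$. The last two rows assume a fixed mean overlap in $(0,1)$. Here $\beta=\min(1,B\tau)$ and $\mathcal L=\log(2+m/N^2)$.*

## 1 Phase–Bandwidth Bound

Sec. 1.1 defines the model and states the bound. Sec. 1.2 describes how a passive network responds to one phase shifter. Sec. 1.3 contains the main step, which converts loss into sparsity, and Sec. 1.4 turns sparsity into an entropy bound.

### 1.1 Definitions

We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_{\rm tr}$ for the trace norm. A contraction is a matrix of operator norm at most 1. Logarithms are natural, and $c,C$ are positive absolute constants unless stated otherwise.

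*1. Circuit Model—*The fixed part of the circuit has an $(N+m)\times(N+m)$ scattering matrix
$$\Sigma(\omega)=\begin{bmatrix}\Sigma_{00}&\Sigma_{01}\\ \Sigma_{10}&\Sigma_{11}\end{bmatrix},$$
where the index 0 refers to the $N$ signal ports. We assume only that $\Sigma$ is holomorphic and contractive for $\operatorname{Im}\omega>0$. This is the usual expression of passivity, causality and time invariance. The network may contain resonators, delays, feedback, dark ports, absorbers and nonreciprocal elements.

Phase shifter $j$ connects the $j$th internal output to the $j$th internal input, with transmission
$$z_j=e^{i(\omega\tau_j+\psi_j)}.$$
Here $\tau_j>0$ is its transit time and $\psi_j$ is its programmed phase, which does not depend on $\omega$. We allow $\operatorname{Im}\psi_j\ge0$, so tuning may add loss. A device used in both directions counts as two phase shifters. With $Z=\operatorname{diag}(z_j)$, the circuit realizes
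$$S(\omega;\psi)=\Sigma_{00}+\Sigma_{01}Z(I-\Sigma_{11}Z)^{-1}\Sigma_{10}.\tag{1}$$

A bounded holomorphic function on the half-plane has boundary values almost everywhere and is their Poisson integral. Unless it is identically zero, these values are nonzero almost everywhere [11]. Applied to $\Sigma$ and $\det(I-\Sigma_{11}Z)$, this shows that Eq. (1) is defined for almost every real $\omega$.

*2. Total Phase—*The setting $\psi$ is any measurable function of a random target. The signal band is an interval of width $B$ centered at $\omega_0$. We write $\mathbb E$ for expectation at fixed $\omega$, and $\langle\cdot\rangle$ for expectation followed by the average over the band. The total phase and its weighted version are
$$\|\psi\|_1=\Big\langle\sum_j|\psi_j|\Big\rangle,\qquad K=\Big\langle\sum_jG_j|\psi_j|\Big\rangle,\qquad G_j=\pi\coth\frac{B\tau_j}{4}.\tag{2}$$
We may assume $K<\infty$. If all transit times equal $\tau$, then $\|\psi\|_1$ is within constant factors of $\min(1,B\tau)K$.

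A static feed-forward circuit, as in Ref. [1], is a special case. Take $B\tau=1$ and delay all other modes by $\tau$ alongside each phase shifter. This changes the matrix only by a global phase.

*3. Targets and Accuracy—*For a Haar-random target $U\in U(N)$, define the overlap, transmission and fidelity
$$f=\frac{\langle|\operatorname{tr}U^\dagger S|\rangle}{N},\qquad t=\frac{\langle\|S\|^2\rangle}{N},\qquad F=\frac{f^2}{t}.\tag{3}$$
All three lie in $[0,1]$. None is affected by a global phase, so an arbitrary common delay or dispersion is allowed.

**Theorem 1.** *Every circuit of the form (1), with any number $m$ of phase shifters, satisfies $K\ge fN-1$. If $FN^2\ge50$, it also satisfies*
$$K\ \ge\ \frac{c\,\sqrt t\,F\,N^{3/2}}{\sqrt{\log\big(2+m/(FN^2)\big)}}.\tag{4}$$

### 1.2 One Phase Shifter in a Passive Network

Define
$$R=(I-\Sigma_{11}Z)^{-1},\qquad h_j=2R_{jj}-1,\qquad \rho_j=\operatorname{Re}h_j.$$
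The number $\rho_j$ measures the resonant enhancement at phase shifter $j$, and equals 1 in a feed-forward circuit. We parametrize a passive transmission factor as
$$\zeta(u)=\frac{u-1}{u+1},\qquad \operatorname{Re}u\ge0.$$
The value $u=\infty$ gives $\zeta=1$, an element that is switched off.

**Lemma 1.** *Suppose that $\Sigma$ is a contraction and all $|z_l|<1$. Then $S$ is a contraction, and the following hold for each $j$.*

*(a) We have $h_j=(1+sz_j)/(1-sz_j)$, where $|s|\le1$ and $s$ does not depend on $z_j$. Hence $\rho_j>0$. If $|z_j|\le e^{-\ell}$ with $\ell>0$, then $|h_j|^2\le4\rho_j(1+1/\ell)$.*

*(b) We have $\|\partial S/\partial\psi_j\|_{\rm tr}\le\rho_j$.*

*(c) Multiplying $z_j$ by $\zeta(u)$ adds $Y/(u+h_j)$ to $S$ and $Y'/(u+h_j)$ to $R$. The matrices $Y,Y'$ do not depend on $u$, and $\|Y\|\le2\rho_j$.*

*Proof.* Let a superscript $\circ$ denote values at $z_j=0$. Send $x$ into the signal inputs and a scalar $y$ into internal input $j$. The wave leaving the internal outputs is $v=R^\circ(\Sigma_{10}x+\Sigma_{11}e_jy)$. Write the signal output as $S^\circ x+\mathbf b\,y$, and write $v_j=\mathbf a\,x+sy$, where $s=(R^\circ\Sigma_{11})_{jj}$. Passivity gives
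$$\|S^\circ x+\mathbf b\,y\|^2+\|v\|^2\le\|x\|^2+|y|^2+\|Z^\circ v\|^2.$$
Since $\|Z^\circ v\|^2\le\|v\|^2-|v_j|^2$, the matrix $\begin{bmatrix}S^\circ&\mathbf b\\ \mathbf a&s\end{bmatrix}$ is a contraction. In particular, $\|\mathbf a\|^2,\|\mathbf b\|^2\le1-|s|^2$.

Closing the loop with $y=z_jv_j$ shows that $S$ is a contraction. It also gives the first identity below, and the Sherman–Morrison formula gives the second:
$$S=S^\circ+\frac{z_j}{1-sz_j}\,\mathbf b\mathbf a,\qquad R=R^\circ+\frac{z_j}{1-sz_j}\,R^\circ\Sigma_{11}e_je_j^\dagger R^\circ.$$
Put $r=sz_j$. Since $R^\circ e_j=e_j$, we have $R_{jj}=1/(1-r)$. Therefore
$$\rho_j=\frac{1-|r|^2}{|1-r|^2}\ \ge\ \frac{\|\mathbf a\|\|\mathbf b\|}{|1-r|^2}.$$
Part (a) follows from $|h_j|^2\le4\rho_j/(1-|r|^2)$ and $1/(1-e^{-2\ell})\le1+1/\ell$. Part (b) follows from $\partial S/\partial\psi_j=iz_j\mathbf b\mathbf a/(1-r)^2$. Part (c) follows from
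$$\frac{z_j\zeta(u)}{1-r\zeta(u)}-\frac{z_j}{1-r}=\frac{-2z_j}{(1-r)^2}\cdot\frac1{u+h_j}.\qquad\square$$

The enhancement can be arbitrarily large at one frequency, but causality limits its average. We use the standard device of evaluating at a complex frequency (see, e.g., Ref. [9]).

**Lemma 2.** *For a fixed setting with all $\operatorname{Im}\psi_l>0$, the band average of $\rho_j$ is at most $G_j$. For any two fixed settings $\psi,\psi'$,*
$$\tfrac12\big\langle\|S(\psi)-S(\psi')\|^2\big\rangle\le\big\langle\|S(\psi)-S(\psi')\|_{\rm tr}\big\rangle\le\sum_jG_j|\psi_j-\psi'_j|.\tag{5}$$

*Proof.* The function $h_j$ is bounded and holomorphic in the upper half-plane. At $\omega_0+iB/2$ we have $|z_j|\le e^{-B\tau_j/2}$, so Lemma 1(a) gives $\rho_j\le\coth(B\tau_j/4)$ there. The Poisson kernel of this point is at least $1/(\pi B)$ on the band, and $\rho_j\ge0$ on the whole line. This proves the first claim.

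The left inequality in Eq. (5) holds because both matrices are contractions. For the right inequality, integrate Lemma 1(b) along the segment from $\psi+i\kappa$ to $\psi'+i\kappa$, where $i\kappa$ is added to every component. Then let $\kappa\downarrow0$ and use Fatou's lemma. $\square$

### 1.3 Trading Loss for Sparsity

We want to describe $S$ using few active phase shifters. For a linear response, Maurey's method [12] does this by keeping a random subset of the terms and scaling them up. Two things go wrong in a resonant network. The response is nonlinear, so the sampling is biased. Any correction of the bias depends on frequency, and Lemma 2 does not apply to a setting that depends on frequency.

We solve both problems by sampling so that $S$ and the entire matrix $R$ are martingales. Lemma 2 is then needed only for the initial setting. The condition we impose, that each replacement scatter nothing on average, is that of the coherent potential approximation [13]. Here it is imposed one element at a time and is exact. Tracking a resolvent through rank-one updates is also familiar from spectral sparsification [14].

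The first lemma solves this condition on a lattice, which will keep the entropy finite.

**Lemma 3.** *Let $\operatorname{Re}h>0$, $\operatorname{Re}u_0\ge0$ and $A=|u_0+h|$. Suppose that $L>0$ satisfies $L\operatorname{Re}(u_0+h)/A\ge\operatorname{Re}h$ and $3L/(2A)\le1$. Then there is a random $u$, equal either to $\infty$ or to $L\nu$ with $\nu\in\mathbb Z_{\ge0}+i\mathbb Z$ and $|\nu|\le3+|h|/L$, such that*
$$\mathbb E\frac1{u+h}=\frac1{u_0+h},\qquad \Pr(u\ne\infty)\le\frac{3L}{2A},\qquad \mathbb E\frac1{|u+h|^2}=\frac1{LA}.\tag{6}$$

*Proof.* The point $u_*=-h+L(u_0+h)/A$ has nonnegative real part, and $|u_*+h|=L$. Round the real and imaginary parts of $u_*/L$ to adjacent integers without bias. This gives weights $\lambda_\nu$ on at most four lattice points, each with $|\nu|\le3+|h|/L$, such that
$$\sum_\nu\lambda_\nu=1,\qquad\sum_\nu\lambda_\nu L\nu=u_*,\qquad\sum_\nu\lambda_\nu|L\nu-u_*|^2\le L^2/2.$$
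Give $u=L\nu$ the probability $p_\nu=\lambda_\nu|L\nu+h|^2/(LA)$. These probabilities sum to at most $(L^2+L^2/2)/(LA)\le1$, and we give the remainder to $u=\infty$. The last identity in Eq. (6) is immediate. The first follows from
$$\sum_\nu\frac{p_\nu}{L\nu+h}=\frac{\overline{u_*+h}}{LA}=\frac{\overline{u_0+h}}{A^2}.\qquad\square$$

Let $H$ denote Shannon entropy at a fixed frequency, and define
$$\Phi(k)=k\log(2+m/k).$$
This function is increasing and concave, with $\Phi(0)=0$.

**Proposition 4.** *Let $0<\eta\le1$ and $\kappa>0$. Let $\psi$ be a random setting with $\operatorname{Im}\psi_j\ge\eta|\psi_j|$ for all $j$. For almost every $\omega$ there is a discrete random contraction $\hat S$, constructed from $\psi$ and independent randomness, such that*
$$\mathbb E[\hat S\mid\psi]=S(\psi+i\kappa),\qquad\big\langle\|\hat S-S(\psi+i\kappa)\|^2\big\rangle\le4\eta K,\qquad\langle H(\hat S)\rangle\le C\,\Phi(K/\eta).\tag{7}$$

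*Proof.* Fix $\omega$ and $\psi$, and start from the setting $\psi+i\kappa$. Write each $z_j$ with $\psi_j\ne0$ as $e^{i\omega\tau_j-\kappa}$ times $n$ equal slices $e^{i\psi_j/n}$. We replace the slices one at a time by random passive factors. The factors $e^{i\omega\tau_j-\kappa}$ are never altered.

*Choice of $n$.* Consider a slice of phase shifter $j$. Let $h_j,\rho_j$ be the current values, and let $h$ be the value of $h_j$ with this slice removed. The slice equals $\zeta(u_0)$ with
$$u_0=i\cot(\psi_j/2n)=2in/\psi_j+o(1).$$
We have $\operatorname{Re}(i/\psi_j)\ge\eta/|\psi_j|$. Whatever the earlier replacements were, Lemma 1(a) gives $|h|\le2/(1-e^{-\kappa})$. For large $n$ it follows that, at every step,
$$A=|u_0+h|\ge\frac n{|\psi_j|},\qquad\frac{\operatorname{Re}(u_0+h)}{A}\ge\frac\eta2,\qquad|h-h_j|\le1.\tag{8}$$

*One replacement.* Let $a\ge0$ be the least integer with $2^aG_j\ge\rho_j+1$, and put $L=2^{a+1}G_j/\eta$. Since $G_j\ge1$,
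$$\frac{2\operatorname{Re}h}{\eta}\le L\le\frac{4(\rho_j+G_j)}{\eta}.\tag{9}$$
In particular, $L$ is bounded independently of $n$, so Lemma 3 applies at every step once $n$ is large. Replace the slice by $\zeta(u)$, with $u$ drawn from that lemma. If $u=L\nu$, we say that the step *emits the letter* $(j,a,\nu)$. Otherwise the slice has been switched off.

*Martingale property.* Apply Lemma 1(c) to the circuit with the slice removed. By the first identity in Eq. (6), the replacement preserves the conditional means of $S$ and $R$. Hence $S$ is a martingale, and every $\rho_l$ is a positive martingale. Let $\hat S$ be the final value of $S$. This proves the first claim in Eq. (7).

*Variance.* By Eqs. (6), (8) and (9), conditionally on the past,
$$\Pr(\text{emit})\le\frac{6(\rho_j+G_j)|\psi_j|}{\eta n},\qquad\mathbb E\|\Delta S\|^2\le\frac{4(\operatorname{Re}h)^2}{LA}\le\frac{2\eta(\rho_j+G_j)|\psi_j|}{n}.\tag{10}$$
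Let $W_j$ be the initial value of $1+\rho_j/G_j$. At every step the mean of $\rho_j+G_j$ is $G_jW_j$. The initial setting does not depend on frequency, so Lemma 2 shows that the band average of $W_j$ is at most 2 for each $\psi$. Martingale increments are orthogonal, so summing Eq. (10) over the slices proves the second claim.

*Entropy.* At a given frequency, $\hat S$ is determined by the number of times each letter is emitted. By Eq. (10), the mean number of emissions, averaged over the band, is at most $12K/\eta$. Appendix A bounds the entropy of these counts by $C\Phi(K/\eta)$. $\square$

### 1.4 From Sparsity to the Bound

Lossless phase shifters do not satisfy the hypothesis of Proposition 4, but Lemma 2 lets us add the required loss at a controlled cost. The result holds for any distribution of targets.

**Corollary 5.** *For any circuit of the form (1), any random setting and any $D>0$, there is at almost every frequency a discrete random matrix $\hat S$ such that*
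$$\langle\|\hat S-S\|^2\rangle\le D,\qquad\langle H(\hat S)\rangle\le C\,\Phi(K^2/D).\tag{11}$$

*Proof.* If $K\le D/2$, take $\hat S=S(\omega;0)$ and use Eq. (5). Otherwise put
$$\eta=\frac D{8K},\qquad\psi_j'=\psi_j+i\eta|\psi_j|,\qquad\kappa=\frac D{8\sum_jG_j}.$$
Then $|\psi_j'|\le2|\psi_j|$ and $\operatorname{Im}\psi_j'\ge(\eta/2)|\psi_j'|$. Apply Proposition 4 to $\psi'$ with parameter $\eta/2$. The variance is at most $4\eta K=D/2$. By Eq. (5), the squared bias $\langle\|S(\psi'+i\kappa)-S(\psi)\|^2\rangle$ is also at most $D/2$. The entropy is at most $C\Phi(32K^2/D)\le32C\Phi(K^2/D)$. $\square$

On the other hand, a matrix that is correlated with a Haar unitary must have large entropy. Appendix B proves that any family of discrete random matrices $\hat S$ satisfies
$$\langle|\operatorname{tr}U^\dagger\hat S|\rangle^2\le\frac4N\,\big(\langle H(\hat S)\rangle+\log2\big)\,\langle\|\hat S\|^2\rangle.\tag{12}$$
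We also need to invert $\Phi$. For $J>0$,
$$\Phi(k)\ge J\quad\Longrightarrow\quad k\ge\frac J{2\log(2+m/J)}.\tag{13}$$
This is clear if $k\ge J$. Otherwise $x=J/k>1$ satisfies $x\le\log(2+m/J)+\log x$, and $\log x\le x/2$.

*Proof of Theorem 1.* The matrix $S(\omega;0)$ does not depend on $U$, so $\mathbb E|\operatorname{tr}U^\dagger S(\omega;0)|^2\le1$. Eq. (5) then gives $fN\le1+K$.

For Eq. (4), apply Corollary 5 with $D=f^2N/4$. Since $f^2\le t$,
$$\langle|\operatorname{tr}U^\dagger\hat S|\rangle\ge fN-\sqrt{ND}=\tfrac12fN,\qquad\langle\|\hat S\|^2\rangle\le\big(\sqrt{tN}+\sqrt D\big)^2\le\tfrac94tN.$$
Eq. (12) gives $\langle H(\hat S)\rangle\ge FN^2/36-\log2\ge FN^2/72$. By Eqs. (11) and (13),
$$\frac{K^2}D\ge\frac{cFN^2}{\log\big(2+m/(FN^2)\big)}.$$
Substituting $D=tFN/4$ completes the proof. $\square$

## 2 Reaching the Bound with Ring Resonators

Theorem 1 leaves room for savings from resonance and from redundancy. This section shows that both are real. Sec. 2.1 builds a resonant stage, Sec. 2.2 chooses the modes on which the stages act, and Sec. 2.3 assembles the circuit.

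**Theorem 2.** *For each $f_0\in(0,1)$ there is a constant $C_0$ with the following property. For all $N$, all $m\ge C_0N^2$ and all $B,\tau>0$, some lossless circuit with $m$ phase shifters of transit time $\tau$ achieves $f\ge f_0$ with*
$$\|\psi\|_1\le C_0\min(1,B\tau)\left[N+\frac{N^{3/2}}{\sqrt{\log(m/N^2)}}\right].\tag{14}$$
*For $N\ge C_0$, every circuit of the form (1) with $m$ such phase shifters and $f\ge f_0$ satisfies the reverse inequality, with the prefactor $C_0$ replaced by $1/C_0$.*

The last statement follows from Theorem 1, because $F\ge f^2$ and $\sqrt t\,F\ge f^2$. For the construction, fix $\epsilon>0$ by $12\pi^2\epsilon^2=1-f_0$.

### 2.1 Resonant Stage

Place a phase shifter in an all-pass ring with coupler reflection $r\in[0,1)$. The transmission is
$$e^{i\Theta(\varphi)}=\frac{e^{i\varphi}-r}{1-re^{i\varphi}},\qquad\varphi=\varphi_0+\psi,\qquad\varphi_0=(\omega-\omega_0)\tau.$$
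With $\gamma=(1+r)/(1-r)$, differentiation gives
$$\Theta'(\varphi)=\frac\gamma{1+(\gamma^2-1)\sin^2(\varphi/2)},\qquad|\Theta''|\le\gamma^2/2.$$
Choose $\gamma=\max(1,\epsilon/(B\tau))$. Then $s=\Theta'(\varphi_0)/\gamma$ lies in $[1-\epsilon^2/16,\,1]$ throughout the band. Setting $\psi=y/\gamma$ changes the transmitted phase by an amount $\theta$ with $|\theta|\le|y|$ and $|\theta-sy|\le y^2/4$. Hence
$$|e^{i\theta}-1-isy|\le y^2.\tag{15}$$

Given a unit vector $v$, use fixed couplers to send the mode $v$ through this ring and the $N-1$ orthogonal modes through identical untuned rings. Up to a global phase, the stage realizes $I+(e^{i\theta}-1)P_v$, where $P_v=vv^\dagger$.

### 2.2 Dictionary of Modes

Fix an integer $1\le b\le N$. For each $l$, split $\{l+1,\dots,N\}$ into at most $\lceil N/b\rceil$ blocks of size at most $b$. For each block, choose an $\epsilon$-net of the unit vectors supported on it, with at most $(3/\epsilon)^{2b}$ points $w$. The dictionary lists all the vectors $e_l$ and $(e_l\pm w)/\sqrt2$. Its size is
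$$d\le5N^2(3/\epsilon)^{2b}.$$

Write $U=e^{iX}$ with $X$ Hermitian and $\|X\|^2\le\pi^2N$. Let $x$ be the part of column $l$ of $X$ in one block. Replace it by $\|x\|w$, where $w$ is a net point with $\big\|x-\|x\|w\big\|\le\epsilon\|x\|$. Do this for every block, and make the conjugate changes above the diagonal. The resulting Hermitian matrix $X'$ has $\|X'\|=\|X\|$ and $\|X'-X\|\le\epsilon\|X\|$.

Since $we_l^\dagger+e_lw^\dagger$ is the difference of the projectors onto $(e_l\pm w)/\sqrt2$, we can write $X'=\sum_vx_vP_v$ with at most $5N^2/b$ nonzero real coefficients. They satisfy
$$\sum_vx_v^2=\|X\|^2\le\pi^2N,\qquad\sum_v|x_v|\le\pi\sqrt{5N^3/b}.\tag{16}$$

### 2.3 Assembling the Circuit

We use a random product, as in Campbell's method for Hamiltonian simulation [15]. The directions are drawn once, at fabrication, and only the phases depend on the target.

Cascade $m$ stages whose modes are independent uniform samples from the dictionary. Program a stage with mode $v$ by $y=x_vd/m$. Let $V$ be the resulting matrix with the global phase removed. For now, fix $U$ and $\omega$ and average only over the samples.

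By Eqs. (15) and (16), the mean of one stage differs from $I+isX'/m$ by at most $\pi^2Nd/m^2$ in trace norm. The same bound holds for $e^{isX'/m}$. Both matrices are contractions and the stages are independent, so telescoping gives
$$\|\mathbb EV-e^{isX'}\|_{\rm tr}\le2\pi^2Nd/m.$$
Also $\|e^{isX'}-U\|\le\|sX'-X\|\le2\pi\epsilon\sqrt N$. If $d\le\epsilon^2m$, we obtain
$$\mathbb E\Big[1-\frac{\operatorname{Re}\operatorname{tr}U^\dagger V}N\Big]\le4\pi^2\epsilon^2,\qquad\mathbb E\sum_j|\psi_j|\le\frac\pi\gamma\sqrt{\frac{5N^3}b}.$$

Now average both quantities over $U$ and $\omega$. They are nonnegative, so by Markov's inequality some choice of the samples keeps both within three times these bounds. That circuit has $f\ge1-12\pi^2\epsilon^2=f_0$.

Finally, take the largest $b\le N$ with $5N^2(3/\epsilon)^{2b}\le\epsilon^2m$. For large $C_0$ it exists and is at least a constant multiple of $\min(N,\log(m/N^2))$, where the constant depends only on $\epsilon$. Since $1/\gamma\le\min(1,B\tau)/\epsilon$, Eq. (14) follows. $\square$

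In a ring, $\psi/\tau$ is the shift of the resonance frequency. For $B\tau\le1$ and a sufficiently large fixed ratio $m/N^2$, the optimal total resonance shift is therefore of order $BN^{3/2}$, whatever the size of the rings.

## 3 Beyond Unitarity: Lossy Phase Shifters and Gaussian Matrices

So far loss has served as a tool of the proof. This section treats loss that is physically present, first in the phase shifters and then in the target.

### 3.1 Lossy Phase Shifters

One motivation for phase efficiency in Ref. [1] is the class of devices whose loss is proportional to their phase. A loss of $\alpha_\pi$ decibels per $\pi$ radians gives $\operatorname{Im}\psi=\eta|\psi|$, with $\eta\approx0.037\alpha_\pi$ when the loss is small. Proposition 4 applies to such devices directly.

**Theorem 3.** *Consider a circuit of the form (1) whose settings all satisfy $\operatorname{Im}\psi_j\ge\eta|\psi_j|$, with $0<\eta\le1$. If its overlap with Haar-random targets satisfies $fN\ge5$, then*
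$$K\ \ge\ \frac{c\,\eta\,f^2N^2}{\log\big(2+m/(f^2N^2)\big)}.\tag{17}$$

*Proof.* Apply Proposition 4 with $\kappa\sum_jG_j=fN/2$. The auxiliary randomness is independent of $U$, so Jensen's inequality and Eq. (5) give
$$\langle|\operatorname{tr}U^\dagger\hat S|\rangle\ge\langle|\operatorname{tr}U^\dagger S(\psi+i\kappa)|\rangle\ge fN/2.$$
Since $\hat S$ is a contraction, $\|\hat S\|^2\le N$. Eq. (12) gives $\langle H(\hat S)\rangle\ge f^2N^2/16-\log2\ge f^2N^2/32$. Eqs. (7) and (13) now give the claim. $\square$

Suppose that $\eta$ and $B\tau$ are fixed, that $m=O(N^2)$, and that the fidelity and transmission stay bounded below. Then the average phase per shifter is bounded below independently of $N$. With such devices, no passive time-invariant architecture retains the $1/\sqrt N$ average phase of the lossless 3-MZI mesh.

The proof assumes nothing about how many phase shifters a photon crosses. This matters because that number can be small. Nehoran, Slote and Yuen [16] approximate any unitary with three programmable diagonal layers, acting on at least exponentially many modes. Theorem 3 constrains such dilute circuits as well, through their total phase and their size.

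### 3.2 Gaussian Targets

Let the target $M$ have independent Gaussian entries, whose real and imaginary parts are independent with mean zero and variance $\sigma^2$. Ref. [1] shows that for small $\sigma$ a crossbar realizes this ensemble with a total phase of order $\sigma N^2$.

**Corollary 6.** *If a circuit of the form (1) satisfies $\langle\|S-e^{i\chi(\omega)}M\|^2\rangle\le\sigma^2N^2/2$ for some real function $\chi$ that does not depend on $M$, then*
$$K\ge\frac{c\,\sigma N^2}{\sqrt{\log(2+m/N^2)}}.$$

*Proof.* Apply Corollary 5 with $D=\sigma^2N^2/16$, so that $\langle\|\hat S-e^{i\chi}M\|^2\rangle\le\sigma^2N^2$. By the Gaussian rate–distortion bound [17], a discrete approximation to $M$ with mean squared error $\Delta$ has entropy at least $N^2\log(2\sigma^2N^2/\Delta)$. This expression is convex in $\Delta$, so $\langle H(\hat S)\rangle\ge N^2\log2$. Now use Eqs. (11) and (13). $\square$

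## 4 Conclusion

The $N^{3/2}$ law of Ref. [1] extends to every passive time-invariant network of single-mode phase shifters, once bandwidth and redundancy are accounted for. For Haar-random targets at fixed overlap, with $N$ large and $m\ge C_0N^2$, Theorem 2 gives the optimal total phase up to constants. Feedback between stages, dark ports and nonreciprocity improve on a simple chain of rings by at most a constant factor. When loss is proportional to phase, the further bound of Theorem 3 applies, and for $m$ of order $N^2$ it dominates once $N$ is large compared with $1/\eta^2$.

Several questions remain. Our constants are not optimized, so the theorems give scaling laws and not numerical design limits. We do not know whether Theorem 3 is attained at fixed $\eta$ with polynomially many phase shifters. The model also excludes gain, time-modulated networks, and tunable media that cannot be represented by finitely many single-mode elements. The martingale uses only passivity and a sum rule for the local response, so it may extend to such media.

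## Appendix

### A Entropy of the Letter Counts

We complete the proof of Proposition 4. Put $k_j=G_j|\psi_j|/\eta$ and $k=K/\eta=\sum_j\mathbb Ek_j$. We may assume $k>0$. Let $\xi_{ja\nu}$ be the number of times the letter $(j,a,\nu)$ is emitted.

*Size of $\nu$.* Suppose that $l$ slices of phase shifter $j$ remain, including the current one. Then $|z_j|\le e^{-\eta|\psi_j|l/n}$. Since $L^2\ge4\rho_jG_j/\eta^2$, Lemma 1(a) gives
$$\frac{|h_j|^2}{L^2}\le\frac{\eta^2}{G_j}\Big(1+\frac n{\eta|\psi_j|l}\Big)\le1+\frac n{k_jl}.$$
By Lemma 3, Eq. (8) and $L\ge1$, any letter emitted at this step has $1+|\nu|\le6\sqrt{1+n/(k_jl)}$.

Given $\psi$ and $\omega$, Eq. (10) shows that the step emits with probability at most $6k_jW_j/n$. Sum over the slices using $n^{-1}\sum_{l=1}^n\log(n/l)\le1$, and average $W_j$ over the band at fixed $\psi$. This gives
$$\Big\langle\sum\xi_{ja\nu}\Big\rangle\le12k,\qquad\Big\langle\sum\xi_{ja\nu}\log(1+|\nu|)\Big\rangle\le C\sum_j\mathbb E\big[k_j\log(2+1/k_j)\big]\le C\Phi(k).\tag{18}$$
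The last step is Jensen's inequality for the concave function $x\log(2+1/x)$.

*Size of $a$.* A step can use the scale $a$ only if $\rho_j+G_j\ge2^{a-1}G_j$. Doob's maximal inequality for this positive martingale gives
$$q_{ja\nu}:=\Pr(\xi_{ja\nu}>0)\le2^{1-a}\,\mathbb EW_j.\tag{19}$$

*Entropy of one count.* Let $\xi$ be a nonnegative integer variable with mean $\mu$ and $q=\Pr(\xi>0)$, so that $q\le\mu$. A positive integer variable with mean $x$ has entropy at most $\log(ex)$. Using $\log(ex)\le x$ twice, we find that for every $\lambda>0$,
$$H(\xi)\le q\log(e/q)+q\log(e\mu/q)\le q\log(1/\lambda)+\lambda+\mu.$$
Put $w_\nu=(2+m/k)(1+|\nu|)^3$ and choose $\lambda=2^{-a}/w_\nu$. Since $\log x\le x$,
$$\log(1/\lambda)=3\log w_\nu+2\log(2^{a/2}/w_\nu)\le3\log w_\nu+2^{1+a/2}/w_\nu.$$
Together with Eq. (19), this yields
$$H(\xi_{ja\nu})\le(1+3\log w_\nu)\,\mathbb E\xi_{ja\nu}+\frac{2^{2-a/2}\,\mathbb EW_j+2^{-a}}{w_\nu}.$$

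Sum over the letters and average over the band. By Eq. (18), the first term contributes at most $C\Phi(k)$. The series $\sum_\nu(1+|\nu|)^{-3}$ converges, so the second contributes at most $Cm/(2+m/k)\le Ck$. Subadditivity of entropy gives $\langle H(\hat S)\rangle\le C\Phi(k)$. $\square$

### B Entropy Needed to Approximate a Haar Unitary

We prove Eq. (12) using the standard comparison of Haar and Gaussian matrices [18]. Let $Q$ be an $N\times N$ matrix of independent standard complex Gaussians. In its polar decomposition $Q=UP$, the factor $U$ is Haar distributed and independent of $P$, and $\mathbb EP=c_NI$. From $\mathbb E\operatorname{tr}P^2=N^2$, $\mathbb E\operatorname{tr}P^4=2N^3$ and Hölder's inequality, we get $c_N^2\ge N/2$. For a fixed matrix $T$ with $\|T\|\le1$, Jensen's inequality then gives
$$\mathbb E\exp\big(N|\operatorname{tr}U^\dagger T|^2/4\big)\le\mathbb E\exp\big(|\operatorname{tr}Q^\dagger T|^2/2\big)\le2.$$

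Let $\hat T=\hat S/\|\hat S\|$, with $\hat T=0$ if $\hat S=0$. Condition on a value of $\hat S$ that has probability $p$. The conditional exponential moment is at most $2/p$, so the conditional mean of $N|\operatorname{tr}U^\dagger\hat T|^2/4$ is at most $\log(2/p)$. Summing over the values gives
$$\mathbb E|\operatorname{tr}U^\dagger\hat T|^2\le\frac4N\big(H(\hat S)+\log2\big).$$
Averaging over the band and applying the Cauchy–Schwarz inequality proves Eq. (12). $\square$

## References

[1] R. Hamerly, J. R. Basani, A. Sludds, S. K. Vadlamani and D. Englund, "Towards the information-theoretic limit of programmable photonics," arXiv:2408.09673 (2024).

[2] M. Reck, A. Zeilinger, H. J. Bernstein and P. Bertani, "Experimental realization of any discrete unitary operator," *Phys. Rev. Lett.* 73, 58 (1994).

[3] W. R. Clements et al., "Optimal design for universal multiport interferometers," *Optica* 3, 1460 (2016).

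[4] D. Pérez et al., "Multipurpose silicon photonics signal processor core," *Nat. Commun.* 8, 636 (2017).

[5] A. N. Tait et al., "Microring weight banks," *IEEE J. Sel. Top. Quantum Electron.* 22, 312 (2016).

[6] S. A. Fldzhyan, S. S. Straupe and M. Yu. Saygin, "Perturbative photonic matrix-vector multiplication with reduced phase-shift range," arXiv:2606.02451 (2026).

[7] T. Onodera et al., "Arbitrary control over multimode wave propagation for machine learning," arXiv:2402.17750 (2024).

[8] R. M. Fano, "Theoretical limitations on the broadband matching of arbitrary impedances," *J. Franklin Inst.* 249, 57 (1950).

[9] H. Shim, L. Fan, S. G. Johnson and O. D. Miller, "Fundamental limits to near-field optical response over any bandwidth," *Phys. Rev. X* 9, 011043 (2019).

[10] A. Nadarloo and M. Gholami Ahangaran, "The tuning budget of light," arXiv:2612.01536 (2026).

[11] J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981), Chs. I–II.

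[12] G. Pisier, "Remarques sur un résultat non publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle*, École Polytechnique (1980–81).

[13] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.* 156, 809 (1967).

[14] J. Batson, D. A. Spielman and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.* 41, 1704 (2012).

[15] E. Campbell, "Random compiler for fast Hamiltonian simulation," *Phys. Rev. Lett.* 123, 070503 (2019).

[16] B. Nehoran, J. Slote and H. Yuen, "All unitaries have constant depth quantum circuits," arXiv:2609.40351 (2026).

[17] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. (Wiley, 2006), Ch. 10.

[18] M. B. Marcus and G. Pisier, *Random Fourier Series with Applications to Harmonic Analysis* (Princeton University Press, 1981).
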